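# Limits on improving a small area predictor with correlated measurement and sampling errors under log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a small area covariate and response come from the same survey, their errors are correlated and need not be normal. The predictor studied by Berg and Mosaferi for this situation is linear in a regression residual. We bound the fraction of its mean squared prediction error that another predictor can remove uniformly over the unknown covariate, even with knowledge of the parameters and error distributions. Suppose the random components for an area form a normalized sum of $k$ independent, identically distributed terms, as they do for a mean of $k$ units with a normal random effect. If each term is linear in any number of independent log-concave factors, the fraction is at most $(4k+19)/(4k^2+14k+28)$. Its supremum is $1/k+O(k^{-2})$, and is exactly $1/2$ when $k=1$. If the dependence between the errors is arbitrary and only the residual of each term is log-concave, the supremum is $5/(2k)+O(k^{-2})$. The examples showing sharpness have small random effect variance. In both settings, one quadratic correction with known coefficients attains the possible fraction up to $O(k^{-2})$.

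## 1 Introduction

Berg and Mosaferi (2021) predict sheet and rill erosion in Iowa counties from the Conservation Effects Assessment Project (CEAP). Their covariate, mean water runoff, is estimated from the same sample as the response. They therefore use a model in which the measurement error in the covariate is correlated with the sampling error in the response. The model is due to Ybarra (2003), and it contains those of Fay and Herriot (1979) and Ybarra and Lohr (2008). It is a functional model, meaning that the true covariate is fixed and unrestricted.

Berg and Mosaferi derive their predictor, called ME-Cor, under normality. They note that its optimality as a linear combination needs only moment conditions. In simulations, its mean squared prediction error (MSPE) changes little under $t$ and chi-square errors. A stable MSPE does not tell us whether a nonlinear predictor would do much better. We study that question for log-concave errors, a class that includes normal, uniform, logistic, exponential and $\chi^2_{(3)}$ variables.

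Related comparisons appear outside the small area literature. Akyol et al. (2012) characterize when linear prediction of a signal from independent additive noise is exactly optimal. Foucart and Paouris (2023) prove near-optimality of linear rules under log-concave noise for a different error criterion. For an independent log-concave signal and noise, the entropy inequality of Melbourne et al. (2023), together with Gaussian maximum entropy, limits the removable fraction to $1-(e/2\pi)^2\approx0.81$. Correlated errors do not have this signal and noise form, and that bound does not decrease with the sample size.

The closest work on the role of the sample size $k$ is Johnson (2020), which builds on Dembo et al. (2001). His results bound the removable fraction by $\{1+(k-1)/(2JC_P)\}^{-1}$, where $J$ and $C_P$ are the Fisher information and Poincaré constant of a unit's residual. This gives the order $1/k$ without the sharp constant. It is vacuous when $k=1$ or when $J=\infty$, as for a uniform or exponential residual. Zabell (1980) studies the asymptotics of such conditional expectations for a fixed distribution.

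We determine the sharp coefficient of $1/k$ for two classes of errors. It is $1$ when the correlation arises from shared independent log-concave factors, as in the chi-square simulations of Berg and Mosaferi. For that class we also give an explicit bound for every $k$, which is exact at $k=1$. The coefficient is $5/2$ when the dependence is arbitrary and the unit residual is log-concave. The bounds do not involve the number of covariates or the covariance matrix of the errors.

Section 2 sets out the model and the bounds. Section 3 gives examples, and Section 4 discusses the scope of the results. Formal statements and proofs are in Appendices A–C.

## 2 Model and Bounds

For areas $i=1,\ldots,n$, we observe
$$
Y_i=\theta_i+e_i,\qquad W_i=x_i+u_i,\qquad\text{where }\ \theta_i=\beta_0+x_i'\beta_1+b_i. \tag{1}
$$
The $x_i\in\mathbb R^p$ are fixed and unknown. The vectors $(b_i,u_i',e_i)'$ are independent across areas and have mean zero, and their distributions do not depend on the $x_i$. The random effect $b_i$ has variance $\sigma_b^2>0$ and is independent of $(u_i',e_i)'$. The latter has covariance matrix $\Psi_i$, with blocks $\Psi_{uui}$, $\Psi_{uei}$ and $\psi_{eei}>0$.

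The residual is $v_i=Y_i-\beta_0-\beta_1'W_i=b_i+e_i-\beta_1'u_i$, with variance $\sigma_{vi}^2$. At the true parameters, the ME-Cor predictor and its MSPE are
$$
\tilde\theta_i=Y_i-\gamma_iv_i,\qquad M_{1i}=\psi_{eei}-\gamma_i^2\sigma_{vi}^2>0,\qquad\text{where }\ \gamma_i=\frac{\psi_{eei}-\beta_1'\Psi_{uei}}{\sigma_{vi}^2}.
$$

### 2.1 The Smallest Attainable MSPE

Define
$$
M_i^*=\inf_{\hat\theta_i}\ \sup_{x_1,\ldots,x_n}E(\hat\theta_i-\theta_i)^2,\qquad G_i=1-M_i^*/M_{1i}.
$$
The predictor $\hat\theta_i$ may use the data from all areas, the true parameters and the true error distributions. We call $G_i$ the *attainable gain*. Appendix A shows that
$$
M_i^*=E\{\operatorname{Var}(e_i\mid v_i)\}. \tag{2}
$$

We fix an area and introduce its sample size through the following assumption.

**A.1** The vector $(b_i,u_i',e_i)'$ is distributed as $k^{-1/2}(z_1+\cdots+z_k)$, where the $z_l$ are independent and identically distributed (iid).

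Assumption A.1 always holds with $k=1$. It holds with $k$ equal to the sample size when $(u_i',e_i)'$ is the error in a mean of $k$ iid units and $b_i$ is normal.

The quantities $v_i/\sigma_{vi}$ and $(e_i-\gamma_iv_i)/\sqrt{M_{1i}}$ are linear forms in $(b_i,u_i',e_i)'$. Let $V_l$ and $X_l$, respectively, be the same forms evaluated at $z_l$. These variables are uncorrelated and *standardized*, meaning that they have mean zero and variance one. By (2),
$$
G_i=E\{E(\bar X\mid S)^2\},\qquad \bar X=k^{-1/2}\sum_{l=1}^kX_l,\qquad S=\sum_{l=1}^kV_l. \tag{3}
$$

### 2.2 Errors Generated by Independent Factors

Berg and Mosaferi generate correlated errors by multiplying a vector of independent variables by a square root of $\Psi_i$. We allow any loading matrix and any finite number of factors.

**A.2** We have $z_1=\Lambda\xi$ for a fixed matrix $\Lambda$, where $\xi_1,\ldots,\xi_d$ are independent and standardized, with log-concave densities.

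Theorem 1 of Appendix C states that, under A.1 and A.2,
$$
G_i\le\frac{4k+19}{4k^2+14k+28}. \tag{4}
$$
Section 3.1 shows that the supremum of $G_i$ over this class is $1/2$ when $k=1$ and is at least $2/(2k+3)$ for every $k$. The supremum is therefore $1/k+O(k^{-2})$.

*Table 1: Bounds on the supremum of the attainable gain under A.1 and A.2, to three decimals.*

| $k$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Upper bound | 0.500 | 0.375 | 0.292 | 0.197 | 0.104 | 0.052 |
| Lower bound | 0.500 | 0.286 | 0.222 | 0.154 | 0.087 | 0.047 |

**Remark 1.** If $u_i$ and $e_i$ are independent, then $v_i$ is $e_i$ plus independent noise. With correlated errors, $e_i$ and $v_i$ are general linear forms in shared factors, and $E(e_i\mid v_i)$ need not be monotone. We handle this by bounding the gain by an eigenvalue of a Markov chain on the factors.

### 2.3 Errors with Arbitrary Dependence

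We now drop the factor structure.

**A.3** The variable $V_1$ has a log-concave density.

Assumption A.3 follows from A.2, and also from joint log-concavity of $z_1$. It places no further restriction on the dependence between the measurement error and the sampling error.

Define a predictor with one quadratic correction by
$$
\tilde\theta_i^{Q}=\tilde\theta_i-\frac{E(e_iq_i)}{E(q_i^2)}\,q_i,\qquad q_i=v_i^2-\frac{E(v_i^3)}{\sigma_{vi}^2}\,v_i-\sigma_{vi}^2 .
$$
Let
$$
\kappa=E(X_1V_1^2),\qquad \Sigma=EV_1^4-(EV_1^3)^2-1,\qquad G_i^Q=\frac{\kappa^2}{2(k-1)+\Sigma}.
$$
Theorem 2 of Appendix C states that, under A.1 and A.3, the MSPE of $\tilde\theta_i^Q$ is $M_{1i}(1-G_i^Q)$, and
$$
G_i^Q\le G_i\le G_i^Q+\frac{C}{k^2},\qquad G_i^Q\le\frac5{2k+3}, \tag{5}
$$
where $C$ is an absolute constant. Section 3.1 shows that $G_i^Q$ can approach $5/(2k+3)$. The supremum of $G_i$ over this class is therefore $5/(2k)+O(k^{-2})$.

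**Remark 2.** For a given distribution of $V_1$, the supremum of (3) over $X_1$ is $1/(1+\Theta^{(k)})$ in the notation of Johnson (2020). He proves $\Theta^{(k)}\le2(k-1)/\Sigma$ with the same quadratic polynomial. The upper bound in (5) shows that his inequality is asymptotically exact for every log-concave distribution.

## 3 Examples

### 3.1 Sharpness of the Bounds

Fix any $\beta_1\ne0$ and any positive definite $\Psi_i$. Let $z_1=(\sigma_bN,(L\zeta)')'$, where $LL'=\Psi_i$, the vector $\zeta\in\mathbb R^{p+1}$ has mean zero and identity covariance, and $N$ is an independent standard normal variable.

The forms $e-\beta_1'u$ and $e$ are linearly independent. After multiplying $L$ on the right by an orthogonal matrix, we may assume that their values at $L\zeta$ are $\mu_0\zeta_1$ and $\mu_1\zeta_1+\mu_2\zeta_2$, with $\mu_0,\mu_2>0$. Then $V_1$ and $X_1$ are linear in $(N,\zeta_1,\zeta_2)$. As $\sigma_b\to0$, their coefficients converge to those of $\zeta_1$ and $\zeta_2$, respectively.

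Let $\eta_1,\eta_2$ be independent unit exponential variables. Set $\zeta_1=(\eta_1-\eta_2)/\sqrt2$, so that $\Sigma\to5$. Take any coordinates after the second to be independent standard normal variables.

First let $\zeta_2=(\eta_1+\eta_2-2)/\sqrt2$. Then A.2 holds, $\kappa\to\sqrt2$, and $G_i^Q\to2/(2k+3)$. When $k=1$, we also have
$$
G_i\ge\operatorname{Cor}^2(X_1,|V_1|)\longrightarrow\operatorname{Cor}^2(\eta_1+\eta_2,|\eta_1-\eta_2|)=\tfrac12 .
$$
The equality holds because $\eta_1+\eta_2=|\eta_1-\eta_2|+2\min(\eta_1,\eta_2)$, and these two terms are independent with variance one.

Next let $\zeta_2=(\zeta_1^2-1)/\sqrt5$. Then A.3 holds, $\kappa\to\sqrt5$, and $G_i^Q\to5/(2k+3)$.

**Remark 3.** The construction allows $\psi_{eei}=\beta_1'\Psi_{uei}$, which can occur only with correlated errors. In that case ME-Cor equals the direct estimator $Y_i$. With $k=1$ and small $\sigma_b$, a correction in $|v_i|$ still removes nearly half of its MSPE in the first example.

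### 3.2 Moment Conditions Do Not Suffice

In the same construction, let $(\zeta_1,\zeta_2)$ be a rotation of two independent random signs through an angle with irrational tangent. The sum of $k$ copies of $\zeta_1$ takes finitely many values and determines the corresponding sum for $\zeta_2$. Hence some bounded continuous $h$ satisfies $E\{\bar X-h(S)\}^2\to0$ as $\sigma_b\to0$. For every $k$, these bounded factors give $G_i\to1$.

### 3.3 The Chi-Square Simulation

The supplement of Berg and Mosaferi (2021) uses three independent standardized $\chi^2_{(3)}$ factors. The Stein kernel of each factor, defined in Appendix B, is distributed as $\chi^2_{(3)}/3$. Two independent copies have mean absolute difference $8/(3\pi)$. Lemma 2 therefore gives $G_i\le4/(3\pi)\approx0.424$ in every configuration.

Some gain is available. Take their configuration with $\beta_1=2$, $\sigma_b^2=0.36$, measurement and sampling variances $0.25$ and $0.75$, and correlation $0.2$. With the symmetric square root of $\Psi_i$,
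$$
v_i\approx0.600\xi_1-0.928\xi_2+0.736\xi_3,\qquad e_i-\gamma_iv_i\approx-0.196\xi_1+0.367\xi_2+0.623\xi_3 .
$$
The factors have third cumulant $\sqrt{8/3}$ and fourth cumulant $4$. With $k=1$, this gives $\kappa^2\approx0.52$ and $\Sigma\approx3.48$. The quadratic correction reduces the MSPE by about 15%.

## 4 Discussion

The bounds give a sense in which ME-Cor is efficient under departures from normality. Under A.1 and A.2 with ten units, no predictor can reduce its MSPE by 11% for all values of the covariate. To first order in $1/k$, the attainable gain depends on the single mixed third moment $\kappa$.

The upper bounds on the gain cover predictors with estimated parameters. The predictors that attain gains use known parameters and moments, and we have not analyzed the cost of estimating these. The criterion is a worst case over the covariate, so it does not limit gains from modeling the $x_i$, as in the structural approach discussed by Bell et al. (2019).

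Our assumptions exclude $t$ distributions, and we do not claim that they hold for the CEAP estimators. For unequally weighted sums of independent units with log-concave factors, only the bound for $k=1$ applies directly. We have not determined the exact suprema for fixed $k\ge2$. For jointly log-concave $z_1$ without independent factors, our results place the coefficient of $1/k$ between $1$ and $5/2$.

## References

Akyol, E., Viswanatha, K. and Rose, K. (2012). On conditions for linearity of optimal estimation. *IEEE Trans. Inform. Theory* **58**. arXiv:1104.1217.

Bell, W. R., Chung, H. C., Datta, G. S. and Franco, C. (2019). Measurement error in small area estimation: Functional versus structural versus naïve models. *Survey Methodology* **45**, 61–80.

Berg, E. and Mosaferi, S. (2021). An application of a small area procedure with correlation between measurement error and sampling error to the Conservation Effects Assessment Project. arXiv:2110.10272.

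Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–1921.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**, 343–350.

Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.* **1**, 65–80.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36**, 272–279.

Eitan, Y. (2021). The centered convex body whose marginals have the heaviest tails. arXiv preprint.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* **47**, 2172–2185.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: An application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* **74**, 269–277.

Foucart, S. and Paouris, G. (2023). Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228.

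Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp.*, 53–73.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* **66**. arXiv:1905.11913.

Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.* **11**, 1023–1033.

Liu, T. (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.

Melbourne, J., Nayar, P. and Roberto, C. (2023). Minimum entropy of a log-concave variable for fixed variance. arXiv:2309.01840.

Ybarra, L. M. R. (2003). *Small Area Estimation Using Data from Multiple Surveys*. Ph.D. thesis, Arizona State University.

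Ybarra, L. M. R. and Lohr, S. L. (2008). Small area estimation when auxiliary information is measured with error. *Biometrika* **95**, 919–931.

Zabell, S. L. (1980). Rates of convergence for conditional expectations. *Ann. Probab.* **8**, 928–941.

## Appendix A: Derivation of the Minimax MSPE

The predictor $Y_i-E(e_i\mid v_i)$ has MSPE $E\{\operatorname{Var}(e_i\mid v_i)\}$ for every $x_i$. For the reverse inequality in (2), we use the flat prior argument of Girshick and Savage (1951).

Fix the covariates of the other areas, condition on their data, and drop the subscript $i$. Any predictor has the form $Y-h(W,v)$, with error $e-h(W,v)$. Let $x$ be uniform on $[-T,T]^p$, and let $I_r$ be the indicator of $\|u\|_\infty\le r$, where $r<T$. Changing variables from $x$ to $w=x+u$ shows that the average MSPE is at least
$$
(2T)^{-p}\int_{[-T+r,T-r]^p}E[I_r\{e-h(w,v)\}^2]\,dw\ \ge\ (1-r/T)^p\left[E(I_re^2)-E\frac{E(I_re\mid v)^2}{E(I_r\mid v)}\right],
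$$
where $0/0=0$. Let $T\to\infty$ and then $r\to\infty$. The last ratio converges almost surely to $E(e\mid v)^2$ and is bounded by $E(e^2\mid v)$. Dominated convergence gives (2).

## Appendix B: Properties of Log-Concave Variables

We write $\|\cdot\|$ for the $L^2$ norm. Log-concave variables have all moments, and log-concavity is preserved by linear maps, independent sums and truncation to intervals. We use three further published facts.

- **(F1)** A nonnegative log-concave variable has variance at most its squared mean (Karlin et al., 1961).
- **(F2)** For independent variables with log-concave densities, the conditional mean of each given their sum is a nondecreasing function of the sum (Efron, 1965).
- **(F3)** A standardized log-concave $\xi$ satisfies $\operatorname{Var}h(\xi)\le12\,E\{h'(\xi)^2\}$ for Lipschitz $h$ (Bobkov, 1999).

Let $\xi$ be standardized with log-concave density $f$, and let $I$ be the interior of its support. For square integrable $\phi$ with $E\phi(\xi)=0$, define
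$$
\mathcal D\phi(y)=\frac1{f(y)}\int_y^\infty\phi f=-\frac1{f(y)}\int_{-\infty}^y\phi f,\qquad y\in I.
$$
Fubini's theorem gives
$$
E\{\phi(\xi)h(\xi)\}=E\{\mathcal D\phi(\xi)h'(\xi)\} \tag{6}
$$
for absolutely continuous $h$ whose derivative grows at most linearly. Taking $h'=\mathcal D\phi\,\mathbf 1(|\mathcal D\phi|\le T)$, applying (F3), and letting $T\to\infty$ gives
$$
\|\mathcal D\phi\|^2\le12\|\phi\|^2. \tag{7}
$$

The *Stein kernel* $\tau$ of $\xi$ is $\mathcal D\phi$ for $\phi(y)=y$. It is positive and continuous on $I$, and $E\tau(\xi)=1$. Moment bounds for log-concave Stein kernels appear in Fathi (2019) and Liu (2026). We need a comparison for all convex functions.

*Lemma 1:* Let $\eta$ be a unit exponential variable. Then $E\Phi(\tau(\xi))\le E\Phi(\eta)$ for every convex $\Phi$. In particular, $\operatorname{Var}\tau(\xi)\le1$.

*Proof:* We first note that truncation to an interval does not increase the variance. For $a\in I$,
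$$
\frac{d}{da}\operatorname{Var}(\xi\mid\xi>a)=\frac{f(a)}{P(\xi>a)}\left\{\operatorname{Var}(\xi\mid\xi>a)-E(\xi-a\mid\xi>a)^2\right\}\le0
$$
by (F1). The same argument applies to a subsequent truncation from above.

Fix $t>0$. Let $J$ be a component interval of the open set $\{y\in I:\tau(y)>t\}$, and let $\mu=E(\xi\mid\xi\in J)$. Write $f=e^{-w}$ and $U=(\tau-t)f$. The function $U$ is locally Lipschitz, with $U'=-yf+tw'f$. The function $(1+|y|)U'$ is integrable because $f$ is bounded and unimodal with finite variance.

The product $(y-\mu)U(y)$ tends to zero at both ends of $J$. At an endpoint inside $I$, this holds because $\tau=t$. At an endpoint of $I$, it holds because $0\le U\le\tau f$ on $J$ and $(1+|y|)\tau f\to0$. Integration by parts gives
$$
\int_JU=\int_J(y-\mu)yf-t\int_J(y-\mu)w'f .
$$
The last integral is nonnegative because $w'$ is nondecreasing. Therefore
$$
\int_JU\le P(\xi\in J)\operatorname{Var}(\xi\mid\xi\in J)\le P(\xi\in J).
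$$

Let $H(t)=E(\tau(\xi)-t)_+$. Summing over the components gives $H(t)\le P(\tau(\xi)>t)$, and the right side equals $-H'(t)$ almost everywhere. Since $H(0)=1$, we obtain $H(t)\le e^{-t}=E(\eta-t)_+$. For nonnegative variables with equal means, this is equivalent to the stated convex ordering. ∎

*Lemma 2:* Let $\xi_1,\ldots,\xi_d$ be independent, standardized and log-concave, and let $\tau_j$ be the Stein kernel of $\xi_j$ evaluated at $\xi_j$. Let $V=a'\xi$ and $X=c'\xi$ for orthonormal $a,c\in\mathbb R^d$. Then
$$
\|E(X\mid V)\|^2\le\tfrac12\max_{j\ne l}E|\tau_j-\tau_l|\le\tfrac12 .
$$

*Proof:* Applying Lemma 1 to $\tau_j$ and then to $\tau_l$ gives $E|\tau_j-\tau_l|\le E|\eta_1-\eta_2|=1$, where $\eta_1,\eta_2$ are independent unit exponentials. This is the second inequality.

A factor with $a_j=0$ does not contribute to $E(X\mid V)$. Delete such factors, which leaves $a'c=0$ and $c'c\le1$. If one factor remains, then $c=0$ and there is nothing to prove.

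Otherwise, put $\pi_j=a_j^2$ and $m_j(y)=E(a_j\xi_j\mid V=y)$. By (F2), the $m_j$ are nondecreasing on the support of $V$, and their sum is $y$. They are therefore Lipschitz, with $m_j'\ge0$ and $\sum_jm_j'=1$ almost everywhere on that support. Define
$$
P_{jl}=E\{\tau_jm_l'(V)\}.
$$
The entries of $P$ are nonnegative, and its rows sum to one. Applying (6) to $\xi_j$ with the other factors held fixed gives
$$
\pi_jP_{jl}=E\{a_j\xi_jm_l(V)\}=E\{m_j(V)m_l(V)\}.
$$
Thus $P$ is self-adjoint and positive semidefinite on $\ell^2(\pi)$, and it preserves the subspace $\{r:\sum_j\pi_jr_j=0\}$. Let $\lambda$ be its largest eigenvalue on that subspace. The vector $r_j=c_j/a_j$ lies in the subspace and has norm at most one. Since $E(X\mid V)=\sum_jr_jm_j(V)$,
$$
\|E(X\mid V)\|^2=\sum_{j,l}\pi_jr_jP_{jl}r_l\le\lambda .
$$

We bound $\lambda$ by the oscillation argument of Dobrushin (1956). Let $y$ be an eigenvector for $\lambda$ in the subspace. It is not constant, so its largest entry $y_j$ exceeds its smallest entry $y_l$. The variable $Z=\sum_sy_sm_s'(V)$ lies in $[y_l,y_j]$. Because $E\tau_j=E\tau_l$,
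$$
\lambda(y_j-y_l)=E\{(\tau_j-\tau_l)Z\}=E\left\{(\tau_j-\tau_l)\Big(Z-\frac{y_j+y_l}2\Big)\right\}\le\frac{y_j-y_l}{2}\,E|\tau_j-\tau_l| .
$$
Dividing by $y_j-y_l$ completes the proof. ∎

*Lemma 3:* A standardized log-concave $\xi$ satisfies $E\xi^4-(E\xi^3)^2-1\le5$.

*Proof:* We count crossings with a two-sided exponential density, as in Eitan (2021). By (6) and Lemma 1, $|E\xi^3|=2|\operatorname{Cov}(\xi,\tau(\xi))|\le2$. We can therefore choose $\vartheta\in[0,\pi/2]$ so that
$$
Z=(\eta_1-1)\cos\vartheta-(\eta_2-1)\sin\vartheta
$$
has the same first three moments as $\xi$.

On each side of its mode, the density $g$ of $Z$ is log-affine or zero. Hence, up to a null set, $\{f>g\}$ is a union of at most two intervals. Let $\rho$ be the monic polynomial whose zeros are their finite endpoints. The product $\rho(f-g)$ has constant sign. If $\deg\rho\le3$, its integral vanishes, so $f=g$ almost everywhere. If $\deg\rho=4$, then $\rho(f-g)\le0$. In either case $E\xi^4\le EZ^4$. Finally,
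$$
EZ^4-(EZ^3)^2-1=2+6(\cos^4\vartheta+\sin^4\vartheta)-4(\cos^3\vartheta-\sin^3\vartheta)^2=4+\sin^32\vartheta\le5. \qquad ∎
$$

## Appendix C: Bounds on the Attainable Gain

Assume A.1 and A.3, and write $\Pi F=E(F\mid S)$. Call $F(V_1,\ldots,V_r)$ *degenerate of order $r$* if it is square integrable and integrates to zero in each argument.

Let $g$ be a function of $S$ with mean zero and norm one. Its Hoeffding (1948) decomposition has $\binom kr$ orthogonal components of order $r$, all with the same norm. Let $t_r^2$ be the sum of their squared norms. A degenerate $F$ of order $r$ is orthogonal to all components but one, so
$$
\sum_{r=1}^kt_r^2=1,\qquad |E(Fg)|\le t_r\binom kr^{-1/2}\|F\|,\qquad \|\Pi F\|\le\binom kr^{-1/2}\|F\|. \tag{8}
$$
Dembo et al. (2001) and Johnson (2020) use this decomposition for related eigenvalue bounds. The next lemma raises the order of a function without changing its conditional mean. It uses the Stein kernel where Johnson's bound uses the Fisher information.

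*Lemma 4:* Let $\mathcal D$ and $\tau$ refer to the distribution of $V_1$, and put $B=1-\tau$. For square integrable $\phi$ with $E\phi(V_1)=E\{V_1\phi(V_1)\}=0$, define
$$
R\phi(V_1,V_2)=\mathcal D\phi(V_1)V_2+B(V_1)\phi(V_2).
$$
Then $R\phi$ is degenerate of order two,
$$
E\{\phi(V_1)-R\phi(V_1,V_2)\mid V_1+V_2\}=0,\qquad \|R\phi\|^2=\|\mathcal D\phi\|^2+\|B\|^2\|\phi\|^2\le13\|\phi\|^2.
$$

*Proof:* By (6), $E\mathcal D\phi(V_1)=E\{V_1\phi(V_1)\}=0$. Also $EB(V_1)=0$, so $R\phi$ is degenerate. Its two terms are orthogonal because $E\{V_2\phi(V_2)\}=0$. The norm bound follows from (7) and Lemma 1.

For $h(y)=\cos(ty)$ or $h(y)=\sin(ty)$, two applications of (6) give
$$
E\{\phi(V_1)\tau(V_2)h(V_1+V_2)\}=E\{\mathcal D\phi(V_1)\tau(V_2)h'(V_1+V_2)\}=E\{\mathcal D\phi(V_1)V_2h(V_1+V_2)\}.
$$
By uniqueness of Fourier transforms, $\phi(V_1)\tau(V_2)$ and $\mathcal D\phi(V_1)V_2$ have the same conditional mean given $V_1+V_2$. By exchangeability, so do $\phi(V_1)B(V_2)$ and $B(V_1)\phi(V_2)$. Adding these two identities proves the lemma. ∎

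Put $m(V_1)=E(X_1\mid V_1)$ and $D=\mathcal Dm$. The function $m$ satisfies the conditions of Lemma 4, and $\|m\|\le1$. By (3),
$$
\Pi\bar X=\sqrt k\,\Pi m(V_1),\qquad G_i=\|\Pi\bar X\|^2 .
$$

*Theorem 1:* In model (1), assume A.1 and A.2. Then $G_i\le(4k+19)/(4k^2+14k+28)$.

*Proof:* We have $V_1=a'\xi$ and $X_1=c'\xi$ for orthonormal $a$ and $c$. Lemma 2 gives $\|m\|^2\le1/2$, which settles the case $k=1$. Assume that $k\ge2$ and $G_i>0$.

Apply (6) once to $V_1$ and once to each factor, with trigonometric test functions. Comparing the results gives
$$
D(V_1)=E\Big\{\sum_ja_jc_j(\tau_j-1)\Bigm|V_1\Big\},\qquad B(V_1)=E\Big\{\sum_ja_j^2(1-\tau_j)\Bigm|V_1\Big\}.
$$
Lemma 1 then implies $\|D\|^2\le\sum_ja_j^2c_j^2$ and $\|B\|^2\le\sum_ja_j^4$. Bessel's inequality gives $a_j^2+c_j^2\le1$, and hence $a_j^2c_j^2\le(a_j^2+c_j^2)/4$. It follows that $\|D\|^2\le1/2$ and $\|D\|^2+\|B\|^2\le1$. Thus
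$$
\|D\|^2+\alpha\|B\|^2\le\frac{1+\alpha}2\quad(0\le\alpha\le1),\qquad\text{and in particular}\quad\|Rm\|^2\le\frac34. \tag{9}
$$

Let $\lambda=(2k-4)/(2k+5)$, and define the degenerate functions
$$
F_2=D(V_1)V_2+(1-\lambda)B(V_1)m(V_2),\qquad F_3=\lambda B(V_1)\,Rm(V_2,V_3).
$$
When $k=2$, we have $\lambda=0$ and omit all terms of order three. Applying Lemma 4 to $(V_1,V_2)$ and then to $(V_2,V_3)$ gives $\Pi m(V_1)=\Pi(F_2+F_3)$.

Take $g=\Pi\bar X/\sqrt{G_i}$, so that
$$
\sqrt{G_i}=\sqrt k\,E\{m(V_1)g\}=\sqrt k\,E\{(F_2+F_3)g\}.
$$
The first expression and (8) give $G_i\le t_1^2/2$. The second expression, (8) and the Cauchy–Schwarz inequality give
$$
G_i\le\frac2{k-1}\left\{\|F_2\|^2+\frac{3\|F_3\|^2}{k-2}\right\}(t_2^2+t_3^2).
$$
By (9), the quantity in braces is at most
$$
\|D\|^2+\|B\|^2\left\{\frac{(1-\lambda)^2}2+\frac{9\lambda^2}{4(k-2)}\right\}=\|D\|^2+\frac{9\|B\|^2}{4k+10}\le\frac{4k+19}{2(4k+10)} .
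$$
Combining the two bounds,
$$
1\ge t_1^2+t_2^2+t_3^2\ge G_i\left\{2+\frac{(k-1)(4k+10)}{4k+19}\right\}=G_i\,\frac{4k^2+14k+28}{4k+19}. \qquad ∎
$$

*Theorem 2:* In model (1), assume A.1 and A.3. Then $\tilde\theta_i^Q$ has MSPE $M_{1i}(1-G_i^Q)$ for every $x_i$, and (5) holds with an absolute constant $C$.

*Proof:* Put $s=EV_1^3$ and $q(y)=y^2-sy-1$. Then $q(V_1)$ is orthogonal to $1$ and $V_1$, with $\|q\|^2=\Sigma$ and $E\{X_1q(V_1)\}=\kappa$. Lemma 3 gives $\kappa^2\le\Sigma\le5$, and hence $G_i^Q\le5/(2k+3)$.

The variable $q_i$ of Section 2.3 is a multiple of
$$
Q=S^2-sS-k=\sum_lq(V_l)+2\sum_{l<l'}V_lV_{l'} . \tag{10}
$$
From (10), $Q$ is orthogonal to $1$ and $S$, with $EQ^2=k\Sigma+2k(k-1)$ and $E(\bar XQ)=\sqrt k\,\kappa$. The projection of $\bar X$ on $Q$ therefore has squared norm $G_i^Q$. This proves the MSPE formula and shows that
$$
G_i-G_i^Q=\min_t\|\Pi\bar X-tQ\|^2\ge0. \tag{11}
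$$

It remains to bound (11). Taking $C\ge4$ covers $k\le2$, so assume $k\ge3$. By (6), $E\{V_1D(V_1)\}=\kappa/2$. Hence $D_0(y)=D(y)-\kappa y/2$ satisfies the conditions of Lemma 4, and $\|D_0\|^2\le12$ by (7). Lemma 4 and exchangeability give
$$
\Pi m(V_1)=\Pi\left\{\tfrac\kappa2V_1V_2+V_1D_0(V_2)+B(V_1)m(V_2)\right\}=\tfrac\kappa2\,\Pi(V_1V_2)+\Pi F,
$$
where
$$
F=V_1\,RD_0(V_2,V_3)+B(V_1)\,Rm(V_2,V_3).
$$
This function is degenerate of order three, and $\|F\|\le\sqrt{13}(\sqrt{12}+1)<17$.

Applying $\Pi$ to (10) gives $Q=k\,\Pi q(V_1)+k(k-1)\Pi(V_1V_2)$. Also $\Pi q(V_1)=\Pi Rq$, with $\|Rq\|^2\le65$. Therefore
$$
\Pi\bar X-\frac{\kappa\,Q}{2\sqrt k\,(k-1)}=\sqrt k\,\Pi F-\frac{\kappa\sqrt k}{2(k-1)}\,\Pi Rq .
$$
By (8), the norm of the right side is at most
$$
17\left\{\frac6{(k-1)(k-2)}\right\}^{1/2}+\frac{13}{(k-1)^{3/2}} .
$$
For $k\ge3$, this is at most an absolute constant divided by $k$. Substitution in (11) proves (5). ∎
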